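# Entire Densities and Smooth Dependence on the Hurst Index for Fractional Chernoff Distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** Mode estimators with nonsmooth kernels lead to the location of the maximum of fractional Brownian motion minus a parabola. More generally, let $X$ be a nondegenerate centered Gaussian field on $\mathbb R^d$ with stationary increments, self-similar of index $0<H<1$. The location of the maximum of $X$ minus a positive definite quadratic form has a density which is an entire function of order exactly $4-2H$. This density is infinitely differentiable in $H$, and under bounded analytic changes in the logarithms of the directional weights of $X$, although the fields are in general mutually singular. The reason is that the maximum can be found to within $\varepsilon$ from a number of observations polynomial in $\log(1/\varepsilon)$. The same argument shows that the expected maximum of fractional Brownian motion on an interval and Pickands' constant are infinitely differentiable on $0<H<1$.

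## 1. Introduction

The kernel estimator of a mode is the point at which a kernel density estimate is largest. Parzen (1962) obtains a normal limit for smooth kernels. For the uniform kernel Chernoff (1964) obtains the location of the maximum of Brownian motion minus a parabola.

Eddy (1982) joins these results in one family. When $\int[K(x+\delta)-K(x)]^2dx$ is asymptotically proportional to $|\delta|^{2-\alpha}$, $0<\alpha\le1$, the increments of his limit process have variance proportional to $|s-t|^{2-\alpha}$. After an affine change its maximizer is therefore distributed as

$$\tau_\alpha=\arg\max_t\,\{B_H(t)-t^2\},\qquad H=1-\alpha/2, \tag{1.1}$$

where $B_H$ is two-sided standard fractional Brownian motion. Eddy leaves open the nature of these *fractional Chernoff distributions* for $\alpha\ne1$. Two basic questions are whether they have smooth densities and how they change with $\alpha$.

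Both questions arise in every dimension. Let $\sigma$ be a finite measure on the unit sphere whose support spans $\mathbb R^d$. Let $X$ be the continuous centered Gaussian field with $X(0)=0$ and

$$E[X(s)-X(t)]^2=\int|\omega\cdot(s-t)|^{2H}\sigma(d\omega),\qquad 0<H<1. \tag{1.2}$$

By Lévy's representation of symmetric stable exponents, these are all the continuous centered $H$-self-similar Gaussian fields with stationary, nondegenerate increments. For a positive definite matrix $V$ put

$$\tau=\arg\max_{t\in\mathbb R^d}\{X(t)-t^TVt\}. \tag{1.3}$$

The case $H=\frac12$ comprises the cube root limits of Kim and Pollard (1990) that have stationary increments, including that of the maximum score estimator.

For $d=1$ and $H=\frac12$, Groeneboom (1989) expresses the density through Airy functions. Balabdaoui and Wellner (2014) prove that it is log-concave, and Zhang and Zhou (2026) that it is strongly so. Groeneboom's formula rests on the Markov property. Without that property, Cattaneo, Cox, Jansson and Nagasawa (2025) combine stationarity with the Cameron–Martin theorem to prove that the distribution function is continuous. For the existence of a density when there is no drift, see Samorodnitsky and Shen (2013) and Aurzada and Helmer (2026).

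Dependence on $H$ is harder, because different values of $H$ give mutually singular measures and there is no likelihood ratio to differentiate. Continuity is known for the expected maximum (Borovkov, Mishura, Novikov and Zhitlukhin (2017)) and for Pickands' constant (Dębicki (2006)). Bisewski, Dębicki and Rolski (2022) find the first derivatives at $H=\frac12$ of several functionals of the maximum. Delorme and Wiese (2016) and Sadhu and Wiese (2021) compute formal expansions about that point. Derivatives of all orders do not appear to have been shown to exist.

This paper answers both questions for $0<H<1$ in every dimension. Theorem 2.1 shows that expectations of bounded Lipschitz functions of the maximum and its location are infinitely differentiable in $H$ and under analytic reweighting of $\sigma$. It holds on any compact set with any upper semicontinuous drift, and on unbounded sets when the drift falls fast enough. Theorem 3.1 shows that (1.3) has an entire density. Together they give Theorem 3.2: the density is jointly smooth in its argument and these parameters. In particular the law of (1.1) has an expansion about Chernoff's law to every order in total variation.

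The main idea is to replace the field by a short, adaptively chosen list of noisy observations which locates its maximum. Such a list does have a likelihood ratio. Fast searches are known for Brownian motion (Calvin, Hefter and Herzwurm (2017); Grill, Valko and Munos (2018)). Here one is constructed for all the fields (1.2), and its speed is converted into smoothness in the manner of Bernstein's inverse theorems of approximation.

## 2. Smooth Dependence on the Covariance

Fix $\sigma$ as above and an open set $\Lambda\subset\mathbb R^k$. Let $H(\lambda)\in(0,1)$, $\gamma(\lambda)>H(\lambda)$, $a(\lambda,\omega)$ and $g(\lambda,\omega)$ be real functions, measurable in $\omega$. Assume that every point of $\Lambda$ has a complex neighborhood to which all four extend holomorphically in $\lambda$ and boundedly in $(\lambda,\omega)$.

Let $X_\lambda$ be the field (1.2) with index $H(\lambda)$ and measure $e^{a(\lambda,\omega)}\sigma(d\omega)$. Let $\phi$ be a real upper semicontinuous function on a closed set $T\subset\mathbb R^d$, and define

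$$Z_\lambda=X_\lambda+m_\lambda+\phi,\qquad m_\lambda(t)=\int g(\lambda,\omega)\,|\omega\cdot t|^{\gamma(\lambda)}\sigma(d\omega). \tag{2.1}$$

Assume that, with positive constants which are locally uniform in $\lambda$,

$$m_\lambda(t)+\phi(t)\le C-c|t|^{H(\lambda)+c},\qquad t\in T. \tag{2.2}$$

This is automatic when $T$ is compact. The family (1.1) has $\lambda=H$, $a=g=0$ and $\phi(t)=-t^2$. Taking $\gamma=2$ allows the curvature to vary, and $\gamma=2H$ gives the process which defines Pickands' constant.

Let $T_1,\dots,T_q$ be nonempty closed subsets of $T$. Let $M_i$ be the maximum of $Z_\lambda$ on $T_i$ and $\tau_i$ its location, which is shown below to exist and be unique almost surely. Write $\|F\|$ for the sum of the supremum norm and the Lipschitz constant of $F$.

**Theorem 2.1.** *Under these assumptions, for every bounded Lipschitz function $F$,*

$$\Phi(\lambda)=EF(M_1,\tau_1,\dots,M_q,\tau_q)$$

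*is infinitely differentiable on $\Lambda$. If $\Lambda_1\subset\Lambda$ is a compact neighborhood of a compact set $\Lambda_0$, there are positive constants $C,c,s$, independent of $F$, such that for every multi-index $\nu$*

$$\sup_{\Lambda_0}|\partial^\nu\Phi|\le C^{|\nu|+1}(|\nu|!)^s\,\|F\|^{1-c}\Big(\sup_{\Lambda_1}|\Phi|\Big)^c. \tag{2.3}$$

*If $T$ lies in a fixed cube, the constants do not depend on $T$, the sets $T_i$, or $\phi$.*

The proof uses five lemmas. Throughout, $C$ and $c$ are positive constants, uniform over $\Lambda_1$, which may change from line to line. The standard deviation is written sd.

Two standard facts about (1.2) are needed. Dudley's bound, the Borell–Tsirelson inequality and scaling give

$$\Pr\Big\{\sup_{[-R,R]^d}|X|>uR^H\Big\}\le Ce^{-cu^2}. \tag{2.4}$$

For real $u_l$ put $U(\xi,\omega)=\sum_l u_l(e^{i\xi\omega\cdot t_l}-1)$. The spectral representation of fractional Brownian motion gives

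$$\operatorname{Var}\sum_l u_lX(t_l)=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}\iint|U(\xi,\omega)|^2|\xi|^{-1-2H}\,d\xi\,\sigma(d\omega). \tag{2.5}$$

The first step is to show that the drifts which will occur are locally Cameron–Martin shifts.

**Lemma 2.2.** *Let $\psi(r)=|r|^\gamma$ with $\operatorname{Re}\gamma>H$, or let $\psi(r)=r$ and $\gamma=1$. For bounded $g$, real $u_l$ and $t_l\in[-R,R]^d$,*

$$\Big|\sum_lu_l\int g(\omega)\psi(\omega\cdot t_l)\,\sigma(d\omega)\Big|\le C\sup|g|\,R^{\operatorname{Re}\gamma-H}\operatorname{sd}\Big(\sum_lu_lX(t_l)\Big),$$

*with $C$ locally uniform in $\gamma$.*

*Proof.* By scaling take $R=1$. Multiply $\psi$ by a smooth cutoff equal to 1 on $[-\sqrt d,\sqrt d]$. The product vanishes at 0, and so equals $\int(e^{i\xi r}-1)v(\xi)\,d\xi$, where its Fourier transform satisfies $|v(\xi)|\le C(1+|\xi|)^{-1-\operatorname{Re}\gamma}$. The left side is $|\iint Ugv\,d\xi\,d\sigma|$. Since $\int|v|^2|\xi|^{1+2H}d\xi<\infty$, the Cauchy–Schwarz inequality and (2.5) finish the proof. ∎

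The matrix $\int\omega\omega^T\sigma(d\omega)$ is invertible, so the lemma applies to every linear function. By the Riesz representation theorem there is a centered vector $\zeta$, jointly Gaussian with $X$, such that $E\zeta X(t)=t$ on $[-R,R]^d$. Its covariance matrix $\Gamma_R$ has norm at most $CR^{2-2H}$. For functionals $\Psi$ of the restriction to this cube, the Cameron–Martin formula reads

$$E\Psi\big(X(t)+y\cdot t\big)=E\big[\Psi(X)\exp(y\cdot\zeta-\tfrac12y^T\Gamma_Ry)\big]. \tag{2.6}$$

The second step shows that a point where the field is nearly maximal is close to the maximizer. Linear tilting is used for uniqueness by Pimentel (2014); for other bounds on near-maximizers see Ota (2026).

**Lemma 2.3.** *Let $Z$ be $X$ plus a real upper semicontinuous function on a compact subset of $[-R,R]^d$, $R\ge1$. For $\varepsilon\le cR^{-2}$ the set $\{Z\ge\max Z-\varepsilon\}$ has expected diameter at most $CR^3\sqrt\varepsilon$. In particular the maximizer is almost surely unique.*

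*Proof.* Let $e$ be a coordinate vector and $u(y)=\max_t\{Z(t)+ye\cdot t\}$. If $t$ and $t'$ belong to the set and $y>0$, then

$$y\,|e\cdot(t-t')|\le2\varepsilon+u(y)+u(-y)-2u(0).$$

Let $L_y$ be the exponential factor in (2.6) for the shift $ye\cdot t$. For $y\le c/R$ the variable $L_y+L_{-y}-2$ has mean zero and second moment $4\cosh(y^2e^T\Gamma_Re)-4\le C(yR)^4$. The Gaussian Poincaré inequality gives $\operatorname{sd}u(0)\le CR$. Hence

$$E[u(y)+u(-y)-2u(0)]=E[u(0)(L_y+L_{-y}-2)]\le CR^3y^2.$$

Take $y=\sqrt\varepsilon$ and sum over the coordinates. ∎

The third step is the central estimate: whatever the drift, few lattice points come close to the maximum. No independence or local nondeterminism is available. The proof uses instead the Gaussian change of variables along the gradient of a convex function, a device familiar from mass transport and related to Nazarov's (2003) bound for Gaussian perimeters.

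**Lemma 2.4.** *Let $J,K\ge1$, let $S\subset r\mathbb Z^d$ have at most $e^J$ points, and let $Z_t=X(t)+\mu_t$ with arbitrary constants $\mu_t$. With probability at least $1-2e^{-J}$,*

$$\#\{t\in S: Z_t\ge\max_SZ-Kr^H\}\le CJ^d(K\sqrt J)^{d/H}.$$

*Proof.* By scaling take $r=1$. Let $\rho$ be a smooth, even, positive definite function with $\rho(0)=1$ which vanishes outside $(-1,1)$. Let $\bar\sigma$ be $\sigma$ normalized to have mass 1. For $L\ge1$, to be chosen later, let $Y$ be the stationary Gaussian field with covariance

$$EY(t)Y(t')=\int\rho\big(\omega\cdot(t-t')/L\big)\,\bar\sigma(d\omega).$$

Since $\hat\rho(\xi)\le C|\xi|^{-1-2H}$, (2.5) shows that for a small constant $c_1$ the covariance of $c_1L^H(Y-Y(0))$ is dominated by that of $X$. Thus $X$ may be written as this field plus an independent one. Condition on the independent part and absorb it in $\mu_t$. The term $Y(0)$ does not affect the count and may be dropped.

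Write $Y(t)=v_t\cdot x$, where $x$ is standard normal in $\mathbb R^S$ and $|v_t|=1$. Put

$$\beta=c_1L^H/K,\qquad f(x)=\beta^{-1}\log\sum_te^{Z_t/K},\qquad G_t=\frac{e^{Z_t/K}}{\sum_{t'}e^{Z_{t'}/K}}.$$

Then $f$ is convex, $\nabla f=\sum G_tv_t$, and $\nabla^2f=\beta(A-\nabla f\nabla f^T)$ with $A=\sum G_tv_tv_t^T$. The map $x\mapsto x+\sqrt J\,\nabla f(x)$ is injective, so a change of variables gives

$$E\Big[\det(I+\sqrt J\,\nabla^2f)\exp\big(-\sqrt J\,x\cdot\nabla f-\tfrac12J|\nabla f|^2\big)\Big]\le1.$$

Here $|\nabla f|\le1$ and $x\cdot\nabla f\le\max_SY$. This maximum exceeds $2\sqrt J$ with probability at most $e^{-J}$. By Markov's inequality the determinant is at most $e^{7J/2}$ with probability at least $1-2e^{-J}$. Put $\theta=\beta\sqrt J$. Restoring the term of rank one multiplies the determinant by at most $1+\theta$, so on this event

$$\log\det(I+\theta A)\le\tfrac72J+\log(1+\theta). \tag{2.7}$$

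It remains to show that a large count makes this determinant too large. Define positive semidefinite matrices

$$B_\omega(t,t')=\sqrt{G_tG_{t'}}\,\rho\big(\omega\cdot(t-t')/L\big).$$

The nonzero eigenvalues of $A$ are those of $\int B_\omega\,\bar\sigma(d\omega)$. Since $\log\det$ is concave,

$$\log\det(I+\theta A)\ge\int\log\det(I+\theta B_\omega)\,\bar\sigma(d\omega).$$

For each $\omega$ divide space into the slabs $lL\le\omega\cdot t<(l+1)L$, $l\in\mathbb Z$. Call a slab heavy if its $G$-mass exceeds $1/(3\theta)$, and light otherwise. Let $\ell(\omega)$ be the total mass of the light slabs. The principal submatrix of $B_\omega$ indexed by points in light slabs has trace $\ell(\omega)$. Only equal or adjacent slabs interact, so the Schur test with the vector $(\sqrt{G_t})$ bounds its norm by $1/\theta$. By interlacing, and because $\log(1+u)\ge u/2$ on $[0,1]$,

$$\log\det(I+\theta B_\omega)\ge\theta\ell(\omega)/2.$$

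Since the support of $\sigma$ spans, there are sets $U_1,\dots,U_d$ with $\bar\sigma(U_i)\ge c$ and $|\det(\omega_1,\dots,\omega_d)|\ge c$ whenever $\omega_i\in U_i$. Each direction has at most $3\theta$ heavy slabs. The points which lie in a heavy slab for every one of $\omega_1,\dots,\omega_d$ are therefore covered by at most $(3\theta)^d$ sets of diameter $CL$. They number at most $C_2(\theta L)^d$.

Let $n$ be the count in the lemma. Every $G_t$ is at most $e/n$. If $n\ge2eC_2(\theta L)^d$, the points just described have mass at most $\frac12$, so $\sum_i\ell(\omega_i)\ge\frac12$. Averaging over $U_1\times\dots\times U_d$ gives $\int\ell\,d\bar\sigma\ge c$, and hence

$$\log\det(I+\theta A)\ge c_3\theta,$$

with $c_3$ independent of $L$. Now choose $L=(C_4K\sqrt J/c_1)^{1/H}$, so that $\theta=C_4J$. For large $C_4$ the last inequality contradicts (2.7). Thus $n<2eC_2(\theta L)^d$ whenever (2.7) holds. ∎

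The fourth step constructs the search. Fix $\lambda_0\in\Lambda_1$ and a large integer $j$. Put $H_0=H(\lambda_0)$ and $R=j^\kappa$, where $\kappa$ is a fixed positive integer. Let $D(\lambda_0,r)$ be the open complex polydisc of radius $r$ about $\lambda_0$. Lemma 2.2 and Cauchy's estimate give, for complex $\lambda$ near $\lambda_0$ and $t_l\in[-2R,2R]^d$,

$$\Big|\sum_lu_l(m_\lambda-m_{\lambda_0})(t_l)\Big|\le CR^C|\lambda-\lambda_0|\operatorname{sd}\Big(\sum_lu_lX_{\lambda_0}(t_l)\Big). \tag{2.8}$$

Write $Z_\lambda=W_\lambda+\phi_0$, where $W_\lambda=X_\lambda+m_\lambda-m_{\lambda_0}$ and $\phi_0=\phi+m_{\lambda_0}$.

A *search of length $N$* makes the observations

$$y_l=W_\lambda(t_l)+e^{-2j}\varepsilon_l,\qquad l=1,\dots,N,$$

where the $\varepsilon_l$ are standard normal, independent of each other and of the field. Each $t_l$ is chosen from a fixed finite subset of $[-2R,2R]^d$ as a measurable function of $y_1,\dots,y_{l-1}$. The output is a measurable function of the observations. The rules may depend on $\lambda_0$ and $j$, but not on $\lambda$.

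**Lemma 2.5.** *There are integers $b_0,b$ with the following property for all large $j$. For every nonempty compact $T'\subset T\cap[-R,R]^d$ there is a search of length $j^{b_0}$ whose output $(\hat M,\hat\tau)\in\mathbb R\times T'$ satisfies*

$$|\hat M-\max_{T'}Z_\lambda|\le e^{-j},\qquad Z_\lambda(\hat\tau)\ge\max_{T'}Z_\lambda-e^{-j}$$

*with probability at least $1-e^{-j}$, for each real $\lambda\in D(\lambda_0,j^{-b})$.*

*Proof.* Let $i_*$ be the least integer with $2^{-i_*H_0}\le e^{-2j}$, so that $i_*\le Cj$. Put $\Delta_i=j2^{-iH_0}$. A cube of level $i$ is a dyadic cube $Q=t_Q+[0,2^{-i})^d$ which meets $T'$. Its score is

$$Z_Q=W_\lambda(t_Q)+\sup_{Q\cap T'}\phi_0.$$

One observation at $t_Q$ gives a noisy score $\hat Z_Q$.

Observe all cubes of level 0. At each level $i<i_*$, retain the observed cubes whose noisy scores are within $4\Delta_i$ of the best one at that level, and observe their children. At level $i_*$ take the best cube $Q$. Output $\hat M=\hat Z_Q$ and a preassigned point $\hat\tau\in Q\cap T'$ at which $\phi_0$ is within $\Delta_{i_*}$ of its supremum on $Q\cap T'$. If more than $j^{b_0}$ observations would be needed, stop with a default output. If fewer are needed, add dummy observations.

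For $b\ge1$ and $i\le i_*$, the numbers $2^{-iH(\lambda)}$ and $2^{-iH_0}$ are comparable. For large $b$, (2.8) bounds the increments of $m_\lambda-m_{\lambda_0}$ by $C|t-t'|^{H_0}$. There are at most $e^{Cj}$ cubes in all. By (2.4), outside an event of probability $Ce^{-cj^2}$, the oscillation of $W_\lambda$ on every cube of level $i\le i_*$ is at most $\Delta_i$, and every observation error is at most $\Delta_{i_*}$.

Suppose this holds, and let $M=\max_{T'}Z_\lambda$. Each noisy score at level $i$ is within $2\Delta_i$ of $\sup_{Q\cap T'}Z_\lambda$. So the cube containing the maximizer is always retained. Every retained cube has $\hat Z_Q\ge M-6\Delta_i$, and therefore

$$Z_Q\ge\max_{Q'}Z_{Q'}-8\Delta_i,$$

where the maximum is over *all* cubes of level $i$.

Apply Lemma 2.4 at each level with $r=2^{-i}$, $K=Cj$ and $J=Cj\ge2j$. Outside a further event of probability $Cje^{-2j}$, at most $j^C$ cubes are retained at each level. For large $b_0$ the search then does not stop early. It ends with $|\hat M-M|\le2\Delta_{i_*}$ and $Z_\lambda(\hat\tau)\ge M-5\Delta_{i_*}$. Finally $5\Delta_{i_*}\le5je^{-2j}\le e^{-j}$. ∎

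The fifth step continues the law of a search to complex parameters.

**Lemma 2.6.** *If $b$ is large enough, the following holds for all large $j$. For every search of length $N\le qj^{b_0}$ and every bounded measurable $\Psi$, the function $\lambda\mapsto E_\lambda\Psi(y_1,\dots,y_N)$ extends holomorphically to $D(\lambda_0,j^{-b})$, where it is bounded by $C\sup|\Psi|$.*

*Proof.* First fix $t_1,\dots,t_N$. Let $\mu_\lambda$ and $\Sigma_\lambda$ be the mean and covariance of the observations at these points, and put $\Sigma=\Sigma_{\lambda_0}$. Both are holomorphic in $\lambda$, and $\mu_{\lambda_0}=0$. Let $\epsilon=c_0/N$ with $c_0$ a small constant. The claim is that, for real $u$ and $\lambda\in D(\lambda_0,j^{-b})$,

$$|u^T(\Sigma_\lambda-\Sigma)u|\le\epsilon\,u^T\Sigma u,\qquad|u\cdot\mu_\lambda|\le\epsilon\,(u^T\Sigma u)^{1/2}. \tag{2.9}$$

The second inequality follows from (2.8) for large $b$. For the first use (2.5), which persists for complex $\lambda$ by analytic continuation. Since $|U|^2\le CN|u|^2\min(1,R^2\xi^2)$, the frequencies outside $e^{-Aj}\le|\xi|\le e^{Aj}$ contribute at most $CNR^2e^{-cAj}|u|^2$ to either covariance. For a large constant $A$ this is less than $\frac14\epsilon e^{-4j}|u|^2$, and the observation errors ensure that $e^{-4j}|u|^2\le u^T\Sigma u$. At the remaining frequencies the ratio of the integrands at $\lambda$ and $\lambda_0$ is $1+O(j|\lambda-\lambda_0|)$. It is within $\epsilon/2$ of 1 when $b>b_0+1$. This proves (2.9).

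Put $B=\Sigma^{-1/2}\Sigma_\lambda\Sigma^{-1/2}-I$, $v=\Sigma^{-1/2}\mu_\lambda$ and $w=\Sigma^{-1/2}y$. Applying (2.9) to real and imaginary parts gives $\|B\|\le2\epsilon$ and $|v|\le2\epsilon$. The ratio of the Gaussian densities at $\lambda$ and $\lambda_0$ is

$$L_\lambda=\exp\Big\{-\tfrac12\operatorname{tr}\log(I+B)-\tfrac12(w-v)^T(I+B)^{-1}(w-v)+\tfrac12|w|^2\Big\}.$$

It is holomorphic in $\lambda$, and $|L_\lambda|\le\exp\{C\epsilon(N+|w|^2)\}$.

Now let the points be chosen adaptively. The space of observation vectors is partitioned into finitely many sets according to the sequence of points selected, and the partition does not depend on $\lambda$. On each set the density of the observations is the Gaussian density for that sequence. Hence $E_\lambda\Psi=E_{\lambda_0}[\Psi L_\lambda]$ for real $\lambda$, with $L_\lambda$ computed at the selected points.

Under $\lambda_0$, $|w|^2$ is the sum of the squares of the $N$ successive standardized prediction errors. Each is standard normal given the past, so $|w|^2$ has the $\chi^2_N$ distribution. For small $c_0$ the bound on $|L_\lambda|$ therefore has expectation at most $C$. Dominated convergence completes the proof. ∎

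*Proof of Theorem 2.1.* Fix a point in each $T_i$. Use (2.2), and sum (2.4) over dyadic shells. For large $\kappa$, outside an event of probability $e^{-j}$, $Z_\lambda$ exceeds $-j$ at these points and is less than $-j$ on $T\setminus[-R,R]^d$. So the maxima exist, and by Lemma 2.3 their locations are unique. If $T$ lies in a fixed cube this truncation is unnecessary. It is the only place where the constants depend on $T$, the $T_i$ or $\phi$.

Run the searches of Lemma 2.5 in succession on the sets $T_i\cap[-R,R]^d$, and let $\Phi_{j,\lambda_0}(\lambda)$ be the expectation of $F$ at their outputs. By Lemmas 2.3 and 2.5 it differs from $\Phi(\lambda)$ by at most $C\|F\|R^3e^{-j/2}$. Since (2.3) is homogeneous in $F$, take $\|F\|$ to be a small constant. With Lemma 2.6, for all $j\ge j_0$ and $\lambda_0\in\Lambda_1$,

$$|\Phi_{j,\lambda_0}|\le1\ \text{ on }D(\lambda_0,j^{-b}),\qquad|\Phi_{j,\lambda_0}-\Phi|\le e^{-j/3}\ \text{ at its real points}. \tag{2.10}$$

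Suppose $h$ is holomorphic on a polydisc $D(\lambda,r)$ with real center, $|h|\le2$ there, and $|h|\le2\delta$ at the real points. The two-constants theorem, applied to one variable at a time, gives $|h|\le2\delta^c$ on $D(\lambda,r/2)$, with $c$ depending only on $k$. By Cauchy's estimate,

$$|\partial^\nu h(\lambda)|\le2\,\nu!\,(2/r)^{|\nu|}\delta^c. \tag{2.11}$$

In particular,

$$|\partial^\nu(\Phi_{j+1,\lambda_0}-\Phi_{j,\lambda_0})(\lambda_0)|\le2\,\nu!\,(Cj^b)^{|\nu|}e^{-cj}. \tag{2.12}$$

So $\partial^\nu\Phi_{j,\lambda_0}(\lambda_0)$ converges to a limit $\Phi^{(\nu)}(\lambda_0)$, with error at most $C_\nu e^{-cj}$, and $\Phi^{(0)}=\Phi$.

These limits are the derivatives of $\Phi$. Let $\lambda_0$ be interior to $\Lambda_1$, let $\lambda_1$ be real with $\delta=|\lambda_1-\lambda_0|$ small, and take $j=\lceil\log^2\delta\rceil$. Apply (2.11) to $\Phi_{j,\lambda_0}-\Phi_{j,\lambda_1}$ on $D(\lambda_1,j^{-b}/2)$. This gives

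$$|\Phi^{(\nu)}(\lambda_1)-\partial^\nu\Phi_{j,\lambda_0}(\lambda_1)|\le C_\nu e^{-cj}.$$

Taylor's formula for $\partial^\nu\Phi_{j,\lambda_0}$ now yields

$$\Phi^{(\nu)}(\lambda_1)=\Phi^{(\nu)}(\lambda_0)+\sum_l\Phi^{(\nu+e_l)}(\lambda_0)(\lambda_1-\lambda_0)_l+O\big(\delta^2j^{b(|\nu|+2)}+e^{-cj}\big).$$

The remainder is $o(\delta)$. Hence $\Phi$ is infinitely differentiable and $\partial^\nu\Phi=\Phi^{(\nu)}$.

To obtain (2.3), let $\lambda_0\in\Lambda_0$ and $\eta=\sup_{\Lambda_1}|\Phi|$, which may be assumed positive. Take $j_0$ so large that the real points in (2.10) lie in $\Lambda_1$. Let $j_1$ be the largest $j\ge j_0$ with $\eta\le e^{-j/3}$, or $j_0$ if there is none. Then $e^{-j_1/3}\le C\eta$, and $|\Phi_{j_1,\lambda_0}|\le Ce^{-j_1/3}$ at real points. Apply (2.11) to this function and add (2.12) for $j\ge j_1$:

$$|\partial^\nu\Phi(\lambda_0)|\le C^{|\nu|+1}\nu!\sum_{j\ge j_1}j^{b|\nu|}e^{-cj}\le C^{|\nu|+1}(|\nu|!)^{1+b}e^{-cj_1/2}.$$

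This is (2.3) with $s=1+b$. ∎

## 3. Density of the Asymptotic Distribution

The first theorem of this section concerns a single field. Its proof starts from the two ingredients used by Cattaneo et al. (2025), stationarity and the Cameron–Martin formula. The additional point is that an imaginary linear shift on a ball of radius $R$ costs only a factor $\exp(CR^{2-2H})$, while the field beyond that ball matters with probability of order $\exp(-cR^{4-2H})$.

**Theorem 3.1.** *Let $X$ be as in (1.2), let $V$ be positive definite, and put $\beta=4-2H$. The maximizer (1.3) has a strictly positive density $p$. This density extends to an entire function on $\mathbb C^d$, of order exactly $\beta$, and*

$$|p(x+iy)|\le C\exp(-c|x|^\beta+C|y|^\beta),\qquad x,y\in\mathbb R^d. \tag{3.1}$$

*Consequently*

$$|Ee^{i\xi\cdot\tau}|\le C\exp\big(-c|\xi|^{\beta/(\beta-1)}\big). \tag{3.2}$$

*Proof.* Let $Z(t)=X(t)-t^TVt$. For $R\ge1$ call $t$ an $R$-peak if it maximizes $Z$ over the closed ball of radius $R$ about $t$. By Lemma 2.3, almost surely $Z$ has a unique maximizer on every closed rational ball. So a ball of radius 2 contains at most $C$ peaks.

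Let $\eta$ be a continuous probability density supported in the unit ball, and define

$$N_R(x)=\sum_{R\text{-peaks }t}\eta(t-x),\qquad G_R(x)=EN_R(x),\qquad p_\eta(x)=E\eta(\tau-x).$$

As $R$ increases, $N_R(x)$ decreases to $\eta(\tau-x)$. For any $\rho\ge1$, therefore,

$$p_\eta=G_\rho-\sum_{R=\rho,2\rho,4\rho,\dots}(G_R-G_{2R}). \tag{3.3}$$

Both $N_R(x)$ and $N_R(x)-N_{2R}(x)$ are bounded nonnegative functionals of the process $Z(x+t)-Z(x)$, $|t|\le3R$, and the functionals do not depend on $x$. This process has the law of $Z(t)-2Vx\cdot t$. By (2.6), if $G$ is either $G_R$ or $G_R-G_{2R}$, then

$$G(x)=E\big[\Psi\exp(x\cdot\zeta'-\tfrac12x^T\Gamma x)\big],$$

where $\Psi\ge0$ is bounded and $\zeta'$ is Gaussian with covariance $\Gamma$ of norm at most $CR^{\beta-2}$. So $G$ is entire, and because $\Psi\ge0$,

$$|G(x+iy)|\le G(x)\exp(C|y|^2R^{\beta-2}). \tag{3.4}$$

Fix $x_0,y_0$, and take $\rho=A(1+|x_0|+|y_0|)$ with $A$ large. For $|x-x_0|<1$ only peaks in the ball $B$ of radius 2 about $x_0$ contribute.

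If $B$ contains a $\rho$-peak, then $\sup_BZ\ge Z(0)=0$. By (2.4) this has probability at most $C\exp(-c|x_0|^\beta)$.

If $R\ge\rho$ and $B$ contains an $R$-peak $t$ which is not a $2R$-peak, then $Z(t')>Z(t)$ for some $t'$ with $R<|t'-t|\le2R$. Since $|t|\le2R/A$, this forces $X(t')-X(t)\ge cR^2$. Its probability is at most $C\exp(-cR^\beta)$, with $c$ independent of large $A$.

The integral of $\eta$ is 1 and the number of peaks in $B$ is bounded. By (3.4), for $|y|<|y_0|+1$, the integrals over $|x-x_0|<1$ of the moduli of the terms of (3.3) at $x+iy$ have sum at most

$$C\exp\big(-c|x_0|^\beta+C|y|^2\rho^{\beta-2}\big)+C\sum_{R=\rho,2\rho,\dots}\exp\big(-cR^\beta+CA^{-2}R^\beta\big).$$

For large $A$, Young's inequality bounds this by $C\exp(-c|x_0|^\beta+C|y_0|^\beta)$.

Thus (3.3) converges in $L^1$, and hence locally uniformly, on the domain $|x-x_0|<1$, $|y|<|y_0|+1$. These extensions of $p_\eta$ agree on overlaps, since they agree at real points. So $p_\eta$ is entire, and by the mean value property it satisfies (3.1) with constants independent of $\eta$. Let $\eta$ tend to a point mass. Montel's theorem gives an entire limit $p$ along a subsequence. It satisfies (3.1) and is the density of $\tau$. Shifting the contour of the Fourier integral and optimizing over $y$ gives (3.2).

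For positivity, maximize $Z$ over a uniformly shifted copy of the lattice $\varepsilon\mathbb Z^d$. The maximizer has density

$$\varepsilon^{-d}\Pr\{X(t)\le t^TVt+2x^TVt\ \text{ for all }t\in\varepsilon\mathbb Z^d\},$$

which is log-concave in $x$ because marginals of log-concave functions are log-concave (Prékopa (1973)). These maximizers tend to $\tau$, and log-concavity passes to weak limits (Borell (1974)). So the open set $\{p>0\}$ is convex. By analyticity it is dense, and hence it is $\mathbb R^d$.

Finally let $h(w)=p(w,0,\dots,0)$. By (3.1), $\log|h|\le C-cr^\beta$ on an arc of fixed angle of the circle $|w|=r$. The mean of $\log|h|$ over this circle is at least $\log h(0)$. So its maximum is at least $cr^\beta$ for large $r$, and the order is exactly $\beta$. ∎

Now let the field vary as in Section 2, and let

$$V(\lambda)=V_0+\int g(\lambda,\omega)\,\omega\omega^T\sigma(d\omega) \tag{3.5}$$

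be positive definite, with $V_0$ fixed and symmetric. This allows any constant $V$. It allows any real analytic $V(\lambda)$ when the matrices $\omega\omega^T$, $\omega\in\operatorname{supp}\sigma$, span the symmetric matrices.

**Theorem 3.2.** *Let $X_\lambda$ and $g$ satisfy the assumptions of Section 2, let $V(\lambda)$ be as in (3.5), and let $p(x,\lambda)$ be the density of the maximizer $\tau$ of $X_\lambda(t)-t^TV(\lambda)t$. Then $p$ is infinitely differentiable on $\mathbb R^d\times\Lambda$, and each $\partial_\lambda^\nu p$ is entire in $x$. Locally uniformly in $\lambda$,*

$$\sup_{x\in\mathbb R^d}|\partial^\nu_\lambda p(x,\lambda)|\le C^{|\nu|+1}(|\nu|!)^s,$$

*and every derivative of $p$ is $O(e^{-c|x|^2})$. In particular the law of $\tau$ is infinitely differentiable in $\lambda$ in total variation. Its moments, and the quantiles of $u\cdot\tau$ for $u\ne0$, are infinitely differentiable in $\lambda$.*

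*Proof.* The constants in the proof of Theorem 3.1 are locally uniform in $\lambda$. Since $2<\beta<4$,

$$p(x,\lambda)\le Ce^{-c|x|^2},\qquad|E_\lambda e^{i\xi\cdot\tau}|\le Ce^{-c|\xi|^{4/3}}.$$

Apply Theorem 2.1 with $T=\mathbb R^d$, $\gamma=2$, $-g$ in place of $g$, $\phi(t)=-t^TV_0t$ and $F=e^{i\xi\cdot\tau}$. Here $\|F\|=1+|\xi|$, so (2.3) gives

$$|\partial_\lambda^\nu E_\lambda e^{i\xi\cdot\tau}|\le C^{|\nu|+1}(|\nu|!)^se^{-c|\xi|^{4/3}}.$$

Fourier inversion proves the joint smoothness, the entire extensions and the stated bound. It also shows that every mixed derivative is bounded for real $x$.

Now use the interpolation inequality $\|h\|_{C^n}\le C_n\|h\|_{C^0}^{1/2}\|h\|_{C^{2n}}^{1/2}$ on balls of fixed small radius in $(x,\lambda)$. It transfers the Gaussian decay of $p$ to its derivatives. The statements on total variation and moments follow by dominated convergence. The statement on quantiles follows from $p>0$ and the implicit function theorem. ∎

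For the family (1.1) the conclusion is as follows. The density $p_\alpha$ of $\tau_\alpha$ is entire of order exactly $2+\alpha$, and is infinitely differentiable in $\alpha$ on $(0,2)$. Chernoff's density $p_1$ is thus an interior point of a smooth family. There are entire functions $h_1,h_2,\dots$ such that for every $n$, as $\alpha\to1$,

$$p_\alpha=p_1+\sum_{l=1}^n(\alpha-1)^lh_l+O(|\alpha-1|^{n+1}),$$

both uniformly on the real line and in $L^1$.

## 4. Concluding Remarks

The last factor in (2.3) permits unbounded functionals. Let $T$ be compact, let $M$ be the maximum over $T$, and write $M=\sum_{n\in\mathbb Z}F_n(M)$ with $F_n(x)=x(1-|x-n|)^+$. Then $\|F_n\|\le C(1+|n|)$ and $|EF_n(M)|\le Ce^{-cn^2}$, so the bounds (2.3) can be summed. In particular *$E\max_{[0,1]}B_H$ is infinitely differentiable on $0<H<1$.*

The same holds for the constant of Pickands (1969). Let $Z(t)=\sqrt2B_H(t)-|t|^{2H}$ and $h(u,v)=E\max_{[u,v]}e^Z$. The constant is $\mathcal H=\lim h(0,n)/n$. Tilting by $e^{Z(r)}$ shows that $h(u+r,v+r)=h(u,v)$ (see Dieker and Yakir (2014)). Hence $h(0,n+1)-h(0,n)=h(-n,1)-h(-n,0)$. Dominated convergence and Cesàro averaging give

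$$\mathcal H=E\big(e^{M_1}-e^{M_2}\big)^+,$$

where $M_1$ and $M_2$ are the maxima of $Z$ on $[0,1]$ and $(-\infty,0]$. Multiply the integrand by $(1-|M_1-n|)^+$, $n\ge0$. The resulting function has norm at most $Ce^n$ and expectation at most $Ce^{-cn^2}$. Summing (2.3) shows that *$\mathcal H$ is infinitely differentiable on $0<H<1$.*

Theorem 2.1, with its uniformity in $T$ and $\phi$, cannot hold with $s<2$. In particular it cannot be improved to an analytic bound. Take $X=B_H$, $T=\{0,e^{-n}\}$ and $\phi(t)=-\sqrt t$. Then

$$E\tau=e^{-n}\psi\big(n(H-\tfrac12)\big),\qquad\psi(u)=\Pr\{B_H(1)>e^u\}.$$

The $n$th derivative at $H=\frac12$ is $e^{-n}n^n\psi^{(n)}(0)$. So (2.3) implies $|\psi^{(n)}(0)|\le C^{n+1}(n!)^{s-1}$ for all $n$. If $s<2$, the entire function $\psi$ would have finite order. But $\psi'(u)=-(2\pi)^{-1/2}\exp(u-\frac12e^{2u})$ has infinite order.

Whether the particular family (1.1) is analytic in $\alpha$ is not decided here, so the expansion in Section 3 is not claimed to converge. The results also do not cover differentiability at the normal endpoint $\alpha=0$, changes in the support of $\sigma$, or changes of curvature outside (3.5).
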